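# A sharp variance threshold for chance constrained programming with the simplified gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garnier, Omrane and Rouchdy simplify the gradient of $P(x)=\mathbb P(G(x)\Lambda\le C(x))$, for a normal vector $\Lambda$ with small variance $\sigma^2$, by dropping the derivative of the covariance matrix. We determine when the stationary points defined by this simplified gradient can be found. Let the cost be smooth and $\mu$-strongly convex, the $n$ margins $C_i$ concave with uniformly independent gradients, the covariance Lipschitz and well conditioned, and $\sigma\le n^{-2}$. If $\mu\ge K\sigma^2\ln(1/\sigma)$, then freezing the covariance and reoptimizing is a contraction. If $\mu\le c\sigma^2\ln(1/\sigma)$ and $n$ is large, then every randomized algorithm needs $e^{cn}$ calls of the constraints mapping in the worst case. The constant $c$ is independent of $n$, and so is $K$ for diagonal covariances and $\sigma\le e^{-n}$.

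The exponential bound also holds for a family of convex programs that does not depend on $\sigma$, although polynomially many calls suffice to solve these programs.

*Keywords:* Stochastic programming; Random constraints; Query complexity; Fixed points

## 1. Introduction

An approximate gradient can be judged in two ways. One can measure its error and its cost at a given point, or one can count the evaluations needed to solve the optimality conditions that it defines. This paper shows that the two criteria can disagree exponentially.

We consider the problem

$$\min J(x)\quad\text{s.t.}\quad P(x)=\mathbb P\big(g(x,\Lambda)\le0\big)\ge1-\alpha,\qquad g(x,\Lambda)=G(x)\Lambda-C(x),\tag{1}$$

where $x\in\mathbb R^{N_x}$, $g$ has $n$ components, and $\Lambda\in\mathbb R^{N_\Lambda}$ is centered normal with covariance $\sigma^2I$. The gradient of $P$ has one term that comes from the margins $C$ and one that comes from the matrix $\Gamma=GG^t$. Garnier et al. (2009) show that, near the boundary of the admissible set, these terms have orders $\sigma^{-1}$ and $1$. By keeping the first one only, they reduce the number of calls of $g$ per gradient from about $4N_xN_\Lambda$ to $1+2N_x+2N_\Lambda$. They then use this simplified gradient in a penalization routine.

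The simplification amounts to freezing the covariance. Related devices are used in reliability-based design (Du and Chen, 2004), optimal power flow (Roald and Andersson, 2018) and predictive control (Zanelli et al., 2021). Sufficient conditions for local convergence are given in the last paper and by Brust and Anitescu (2022).

The closest global results concern quasi-variational inequalities whose feasible set moves by translation. Nesterov and Scrimali (2011) allow the translation a Lipschitz constant of order $\mu$, the modulus of strong monotonicity. Wachsmuth (2020) improves this to order $\sqrt\mu$ for gradient mappings. For individual chance constraints with affine margins, this gives the condition $\mu\gtrsim\sigma^2$. The level sets of a joint distribution function, however, change their shape with $\Gamma$. A transition from contraction to intractability has been studied for performative prediction (Anagnostides et al., 2026), but we know of no such result for (1).

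Our main contribution is to locate the threshold for joint constraints at

$$\mu\asymp\sigma^2\ln(1/\sigma).$$

Under the convexity and regularity hypotheses of Section 2, the frozen iteration converges geometrically above this threshold (Theorem 1). Below it, and for large $n$, no algorithm can reliably come within a fixed distance of a simplified stationary point with fewer than exponentially many calls (Theorem 2). Thus the condition $\mu\gtrsim\sigma^2$ does not extend to joint constraints, and no damping, line search or acceleration repairs the method below the threshold. For diagonal covariances and $\sigma\le e^{-n}$, the two bounds match up to a factor independent of all dimensions. For general covariances the constant in Theorem 1 depends on $n$.

Section 2 defines the frozen problem and the stopping tests. Sections 3 and 4 treat the two sides of the threshold, and Section 4 also extends the lower bound to convex programs. Section 5 gives a convex program with six variables on which the penalized descent flow rotates forever. Two technical lemmas are proved in the appendices.

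## 2. The probabilistic constraint and the frozen problem

Throughout, $\alpha\in(0,0.15]$ is fixed, $n\ge2$, and

$$0<\sigma\le n^{-2},\qquad \ell=\sqrt{2\ln(1/\sigma)}.$$

Vector norms are Euclidean. We write $\Phi$ for the standard normal distribution function and set $h=\Phi'/\Phi$, so that $(\ln h)'(t)=-t-h(t)$. Note that $1-\alpha>\Phi(1)$.

Let $\Phi_\Gamma$ and $p_\Gamma$ be the distribution function and the density of the centered normal law with covariance $\Gamma$. Then $P(x)=\Phi_{\Gamma(x)}(C(x)/\sigma)$. If $A(x)$ is the Jacobian of $C$, the simplified gradient, formula (23) of Garnier et al. (2009), is

$$V(x)=\sigma^{-1}A(x)^t\,\nabla\Phi_{\Gamma(x)}\big(C(x)/\sigma\big).$$

The frozen map is

$$T(x)=\arg\min_{x'}\big\{J(x'):\ \Phi_{\Gamma(x)}(C(x')/\sigma)\ge1-\alpha\big\}.\tag{2}$$

We use the following hypotheses, in which $J$, $C$ and $G$ are of class $\mathscr C^2$ and $L\ge1$.

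- **(H1)** $J\ge0$ and $\mu I\preceq\nabla^2J\preceq LI$. There is a point $x^0$ with $C(x^0)\ge0$ and $J(x^0)\le L$.
- **(H2)** Each $C_i$ is concave, $L^{-2}I\preceq AA^t\preceq L^2I$, and $\|\nabla^2(u\cdot C)\|\le L|u|$ for all $u\in\mathbb R^n$.
- **(H3)** $L^{-1}I\preceq\Gamma(x)\preceq LI$ and $\|\Gamma(x)-\Gamma(x')\|_F\le L|x-x'|$, in the Frobenius norm.

Problem (2) is then convex, because $\Phi_\Gamma$ is increasing and log-concave (Prékopa, 1971). To see that it is strictly feasible, put $R=\sqrt{2L\ln(2n/\alpha)}$, so that $\Phi_\Gamma(R\mathbf 1)\ge1-\alpha/2$. Following the field $\sigma RA^t(AA^t)^{-1}\mathbf 1$ from $x^0$ for unit time gives a point $x^1$ with

$$C(x^1)\ge\sigma R\mathbf 1,\qquad |x^1-x^0|\le L\sigma R\sqrt n.\tag{3}$$

Hence (2) has a unique solution, which depends continuously on the covariance. The fixed points of $T$ are exactly the solutions of the KKT conditions of (1) with $V$ in place of $\nabla P$. We call them *simplified stationary points*.

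A routine may stop on a short step or on a small residual:

- **(S1)** $|T(x)-x|\le\varepsilon_1$.
- **(S2)** $1/2\le P(x)\le1-\alpha/2$ and $|\nabla J(x)-\nu V(x)|\le\varepsilon_2$ for some real $\nu$.

The free multiplier and the wide range for $P$ make (S2) apply to penalization and augmented Lagrangian methods as well. An algorithm *succeeds with tolerances* $(\varepsilon_1,\varepsilon_2)$ if its output is within $\varepsilon_1$ of a point that satisfies (S1) or (S2). It knows $J$, $\sigma$ and $\alpha$, and it may be adaptive and randomized. As in Garnier et al. (2009), only the calls of $g$ are counted.

## 3. The frozen iteration above the threshold

In this section and in Appendix A, $K$ denotes a constant that may change from line to line. It depends only on $L$ and $\alpha$ when all covariances are diagonal, and also on $n$ otherwise.

### 3.1. The displacement of the level surface

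The following lemma says that a change of covariance acts on the level surface of $\Phi_\Gamma$ almost like a translation of size $O(\ell+\sqrt n)$. A point can be moved so that it stays on the surface while its normal direction hardly turns.

**Lemma 1.** *Let $L^{-1}I\preceq\Gamma\preceq LI$ and $\Phi_\Gamma(b)=1-\alpha$. Put $B=\nabla\Phi_\Gamma(b)$ and $H=-\nabla^2\Phi_\Gamma(b)$. Let $r_0$ and $r$ be the derivatives of $\Phi_\Gamma(b)$ and $B$, at fixed $b$, in a symmetric direction $\dot\Gamma$ with $\|\dot\Gamma\|_F=1$ (diagonal in the diagonal case). Then $H\succ0$, $|B|\ge1/(Kn)$, and there are $u,e\in\mathbb R^n$ and $\theta\in\mathbb R$ such that*

$$B\cdot u+r_0=0,\qquad r-Hu=e-\theta B,\qquad |u|\le K(\ell+\sqrt n),\qquad |e|\le K\sigma^3.$$

The proof is given in Appendix A.

### 3.2. The contraction estimate

**Theorem 1.** *Assume (H1)–(H3) and $\mu\ge\sigma^2$. Then, for all $x$ and $x'$,*

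$$|T(x)-T(x')|\le\frac{K\sigma(\ell+\sqrt n)}{\sqrt\mu}\,|x-x'|.\tag{4}$$

*Proof.* Join $\Gamma(x)$ to $\Gamma(x')$ by a segment traversed at unit Frobenius speed. From now on $x$ denotes the solution of the frozen problem along this segment, and $b=C(x)/\sigma$. The KKT conditions read

$$\nabla J(x)=A^t\lambda,\qquad\lambda=\nu B,\qquad\nu\ge0.$$

Hypothesis (H1) gives $|\nabla J|^2\le2LJ$, so $\sqrt J$ is Lipschitz. By (3), $J(x)\le J(x^1)\le K$, and therefore $|\lambda|\le K$. It follows that

$$W=\nabla^2J-\sum_i\lambda_i\nabla^2C_i\quad\text{satisfies}\quad\mu I\preceq W\preceq KI.$$

Where $\nu=0$, the point $x$ is the unconstrained minimizer of $J$. Since $x$ is continuous, it suffices to bound its speed on the open set where $\nu>0$. There the constraint is active, and $\nu\le Kn$ by Lemma 1. Moreover $W+\nu A^tHA/\sigma\succ0$ and $A^tB\ne0$, so $(x,\nu)$ is differentiable by the implicit function theorem.

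Differentiation gives $W\dot x=A^t\dot\lambda$. With $E^2=\dot x^tW\dot x$ we obtain

$$E^2=\sigma\dot\lambda\cdot\dot b,\qquad|\dot\lambda|\le L|W\dot x|\le KE,\qquad\sigma|\dot b|\le L|\dot x|\le LE/\sigma.$$

Take $u,e,\theta$ from Lemma 1 and set $v=\dot b-u$. The constraint stays active, so $B\cdot v=0$. Since

$$\dot\lambda=\dot\nu B+\nu(r-H\dot b)=(\dot\nu-\nu\theta)B+\nu(e-Hv),$$

we have $\dot\lambda\cdot v\le\nu|e||v|\le K\sigma^2|v|$. With $U=\ell+\sqrt n$, this yields

$$E^2\le\sigma|\dot\lambda||u|+K\sigma^3(|\dot b|+|u|)\le K\sigma UE+K\sigma^3U.$$

Thus $E\le K\sigma U$ and $|\dot x|\le K\sigma U/\sqrt\mu$. We conclude with (H3). ∎

### 3.3. Discussion of the computational cost

If $\mu\ge K\sigma^2(\ell^2+n)$ with $K$ large enough, the constant in (4) is at most $1/2$. There is then a unique simplified stationary point, and each step $x_{k+1}=T(x_k)$ at least halves the distance to it. A step requires one covariance matrix and one convex program. If $C$ is affine, $k$ steps cost $1+N_x+kN_\Lambda$ calls in all.

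The term $n$ can be dropped from the condition if $\sigma\le e^{-n}$, or if $K$ is allowed to depend on $n$.

## 4. The lower bound below the threshold

In this section $K$ depends only on $\alpha$. The symbol $o(1)$ denotes a quantity that tends to zero with $\sigma$, uniformly in all other data except $\alpha$. In particular it is small when $n$ is large.

### 4.1. A diagonal model

Let $Y$ be the hyperplane of $\mathbb R^{n-1}$ orthogonal to $\mathbf 1$. The projection on $Y$ is $\Pi z=z-\bar z\mathbf 1$, where $\bar z$ is the mean of the coordinates. For $x=(z_0,z,y)\in\mathbb R\times\mathbb R^{n-1}\times Y$ we set

$$C(x)=(z_0,z),\qquad G(x)=\operatorname{diag}(\kappa_0,\dots,\kappa_{n-1}),\qquad\kappa_0=w(y),\qquad\kappa_i=w(y)+\delta f_i(y).\tag{5}$$

The function $w$ and the number $\delta$ are known, while $f:Y\to Y$ is hidden. Here $N_\Lambda=n$ and $N_x=2n-2$. With $t_i=z_i/(\sigma\kappa_i)$, we have

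$$P=\prod_{i=0}^{n-1}\Phi(t_i),\qquad V_i=\frac{P\,h(t_i)}{\sigma\kappa_i},$$

and the $y$-component of $V$ vanishes.

The cost will push hard against constraint $0$ and weakly against the others. Constraint $0$ then takes almost all the risk, and the other margins settle at about $\ell$ standard deviations. This is the origin of the logarithm. In the next lemma $w$ and $f$ are frozen values.

**Lemma 2.** *Let $0<\delta\le1/200$, $w\in[1,2]$, $f\in Y$ and $|f|\le1$. Suppose that $1/2\le\prod_i\Phi(t_i)\le1-\alpha/2$. For a real $\nu$, put $\lambda_i=\nu h(t_i)/\kappa_i$ for $i\ge0$, $\lambda=(\lambda_i)_{i\ge1}$ and $z^*=\max_{i\ge1}z_i$. Assume that, for $\beta=0$ or $\beta=1/2$,*

$$|\lambda_0-1-z_0|\le\tfrac12,\qquad|\lambda-z+\beta\Pi z|\le4\delta(z^*+\sigma\ell).\tag{6}$$

*Then $t_i=\ell(1+o(1))$ for all $i\ge1$, and $|\Pi z/(\delta\sigma\ell)-f|=o(1)$.*

*Proof.* All the $t_i$ are nonnegative, so $\lambda_0\ge1/2$ and $\nu\ge1/2$. Since $1-\Phi(t)\le2h(t)$ for $t\ge0$,

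$$\sum_{i\ge0}h(t_i)\ge\alpha/4.\tag{7}$$

Suppose first that $z^*=z_j\ge5\sigma\ell$. Then (6) gives $\lambda_j\ge z^*/4$, and $\lambda_i\le2z^*$ for $i\ge1$. Also $t_j\ge2\ell$, so $h(t_j)\le\sigma^4$ and $1/\nu\le K\sigma^4/z^*$. Hence $h(t_i)\le K\sigma^4$ for $i\ge1$. By (7), $h(t_0)\ge1/K$, so that $t_0\le K$ and $\lambda_0\le2$. But then $h(t_0)=\kappa_0\lambda_0/\nu\le K\sigma^3$, a contradiction for small $\sigma$.

Thus $z^*<5\sigma\ell$, and the second error in (6) is at most $24\delta\sigma\ell\le\sigma\ell/8$. For $i\ge1$ we get $\lambda_i\le6\sigma\ell$, hence $h(t_i)\le K\sigma\ell$ and $t_i\ge\ell(1-o(1))$. By (6) again, $\lambda_i\ge\sigma\ell/2$. As $n\sigma\ell=o(1)$, (7) gives $h(t_0)\ge1/K$, and so $\nu\le K$. Therefore $h(t_i)\ge\sigma\ell/K$, which proves the first assertion.

For the second assertion, subtract two of the identities $\ln h(t_i)=\ln\kappa_i+\ln\lambda_i-\ln\nu$. We find

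$$|t_i-t_j|\le\frac K\ell\Big(|\kappa_i-\kappa_j|+\frac{|\lambda_i-\lambda_j|}{\sigma\ell}\Big),\qquad i,j\ge1.$$

Square these inequalities and sum them, using $\sum_{i<j}(a_i-a_j)^2=(n-1)|\Pi a|^2$. Together with (6), this gives

$$|\Pi t|\le\frac K\ell\Big(\delta+\frac{|\Pi z|}{\sigma\ell}\Big),\qquad t=(t_i)_{i\ge1}.$$

On the other hand $z_i/\sigma=\bar t\kappa_i+\kappa_i(\Pi t)_i$, so $|\Pi z/\sigma-\bar t\delta f|\le3|\Pi t|$. These two bounds imply $|\Pi t|\le K\delta/\ell$ for small $\sigma$, and the assertion follows. ∎

We also need maps whose fixed points are hard to find. Let $\mathcal F_M$ be the set of $\mathscr C^\infty$ maps $f:Y\to Y$ with $|f|\le1$ whose first two derivatives have operator norm at most $M$.

**Lemma 3.** *There are absolute constants $c_0>0$ and $M\ge1$ with the following property. Let $k=\dim Y$ be large. For every randomized algorithm that evaluates $f$ at no more than $e^{c_0k}$ points, there is an $f\in\mathcal F_M$ for which its output satisfies $|f(y)-y|\le c_0$ with probability at most $e^{-c_0k}$.*

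This is a smooth version of the lower bound of Hirsch et al. (1989), which was extended to randomized algorithms by Babichenko (2016) and to the Euclidean norm by Rubinstein (2016). We need second derivatives bounded independently of $k$, so a proof is included in Appendix B.

### 4.2. Application to a quadratic cost

**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $\alpha$, with the following property. Let $n\ge n_0$, $\sigma\le n^{-2}$ and $0<\mu\le c\sigma^2\ell^2$. For every algorithm that makes at most $e^{cn}$ calls, there is a model (5) with a quadratic cost such that:*

- *(H1)–(H3) hold with $L=3$, and a simplified stationary point exists;*
- *the algorithm succeeds with tolerances $(c,c\mu)$ with probability at most $e^{-cn}$.*

*Proof.* Take $f\in\mathcal F_M$, $w=1$, $\tau=2\sqrt\mu$, $\delta=2\tau/(\sigma\ell)$, and

$$J(x)=\tfrac12(1+z_0)^2+\tfrac12|z-\tau y|^2+\tfrac12\tau^2|y|^2.$$

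We have $\delta\le4\sqrt c$, and the eigenvalues of $\nabla^2J$ lie in $[\tau^2/3,3]$. For small $c$, (H1)–(H3) therefore hold with $L=3$ and $x^0=0$.

Suppose that $x$ satisfies (S2). Since $\nabla_yJ=\tau(2\tau y-\Pi z)$ and $V$ has no $y$-component,

$$|2\tau y-\Pi z|\le c\tau.$$

The other components of the residual then give (6) with $\beta=1/2$. By Lemma 2, $|\Pi z/(2\tau)-f(y)|=o(1)$. Hence $|f(y)-y|\le c+o(1)$.

For any $x$, the constraint in (2) is active at $T(x)$, because $\partial J/\partial z_0>0$ on the feasible set. The same argument applies to $T(x)$, with zero residual and with the covariance frozen at $x$. It shows that the $y$-component $y^+$ of $T(x)$ satisfies

$$|y^+-f(y)|=o(1).$$

Thus (S1) also implies $|f(y)-y|\le c+o(1)$. Moreover $T(x)$ depends only on $y$, and $y\mapsto y^+$ maps the ball of radius $2$ continuously into itself. Brouwer's theorem provides a simplified stationary point.

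A successful output therefore satisfies $|f(y)-y|\le(M+2)c+o(1)$. This is at most $c_0$ when $c$ is small and $n_0$ is large. Each call of $g$ can be answered with one evaluation of $f$, so Lemma 3 with $k=n-2$ completes the proof. ∎

### 4.3. Application to fixed convex programs

In Theorem 2 the data vary with $\sigma$, and problem (1) need not be convex. Both features can be removed if the cost is merely convex. We add the deterministic constraint $|y|\le2$ to (1), to (2) and to the tests. In (5) we take $f\in\mathcal F_M$, a small absolute constant $\delta$, and

$$w(y)=1+M\delta|y|^2,\qquad J(x)=\frac12(1+z_0)^2+\frac12\sum_{i\ge1}\frac{z_i^2}{1+\delta y_i}.\tag{8}$$

**Theorem 3.** *The models (5), (8) do not depend on $\sigma$, and for each of them (1) is a convex program. For $n\ge n_0$ and $\sigma\le n^{-2}$, each of them has a simplified stationary point. Every algorithm that makes at most $e^{cn}$ calls nevertheless has, on one of them, probability at most $e^{-cn}$ of succeeding with tolerances $(c,c\sigma^2\ell^2)$. Here $c>0$ and $n_0$ depend only on $\alpha$.*

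*Proof.* The cost is convex, since $(z,s)\mapsto z^2/s$ is convex for $s>0$. For the feasible set we follow an idea of Henrion and Strugarek (2008). On $|y|\le2$ we have $\nabla^2\kappa_i\succeq M\delta I$, $|\nabla\kappa_i|\le5M\delta$ and $\kappa_i\ge1/2$. Hence $\ln\kappa_i$ is convex when $\delta\le1/(50M)$, and $\ln t_i$ is concave in $x$ where $z_i>0$. The set where all $t_i\ge1$ is thus convex, and it contains the feasible set. On this set $\ln P$ is concave, because $s\mapsto\ln\Phi(e^s)$ is increasing and concave for $s\ge0$. So (1) is convex.

The frozen problem has a solution by coercivity. If two solutions differed in $(z_0,z)$, their midpoint would be optimal and strictly feasible, and $z_0$ could be lowered. Since $J$ is strictly convex in $y$ when $z>0$, the solution is unique. As before, $T$ is continuous.

Put $p_i=z_i/(1+\delta y_i)$. Then

$$\nabla_zJ=p,\qquad|p-z|\le3\delta z^*,\qquad\nabla_yJ=-\tfrac\delta2\,\Pi\big((p_i^2)_i\big).\tag{9}$$

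Optimality in $(z_0,z)$ shows that $T(x)$ satisfies (6) with $\beta=0$. By the Cauchy–Schwarz inequality, the sum in (8) is minimal, for fixed $z$, at the point $\Pi z/(\delta\bar z)$ of $Y$. By Lemma 2 this point is within $O(\delta)+o(1)$ of $f(y)$. It therefore lies in the ball and equals $y^+$. This gives a fixed point of $T$, and shows that (S1) implies $|f(y)-y|\le c+O(\delta)+o(1)$.

If $x$ satisfies (S2), then (6) again holds with $\beta=0$, so $p_i=\sigma\ell(1+O(\delta)+o(1))$. Consequently $|p_i^2-p_j^2|\ge\sigma\ell|p_i-p_j|$, and (9) gives $|\Pi p|\le2c\sigma\ell/\delta$. From $z_i=p_i(1+\delta y_i)$ we get $|\Pi z-\bar p\delta y|\le2|\Pi p|$. Lemma 2 now yields

$$|f(y)-y|\le4c/\delta^2+O(\delta)+o(1).$$

Choose $\delta$, then $c$, then $n_0$, and conclude as in Theorem 2. ∎

The programs of Theorem 3 are themselves easy. Their feasible sets contain the unit ball centered at $(2,2\cdot\mathbf 1,0)$, their solutions have norm $O(\sqrt n)$, and a membership test costs at most $n$ calls. The ellipsoid method therefore solves them to accuracy $\varepsilon$ with a number of calls polynomial in $n$ and $\ln(1/\varepsilon)$ (Grötschel et al., 1988, Section 4.3). The exponential cost is caused by the simplification.

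## 5. Application to the penalization routine

With the quadratic penalty of Garnier et al. (2009) and the simplified gradient, the steepest descent flow is

$$\dot x=-\nabla J(x)+\rho\max\{0,\Delta(x)\}V(x),\qquad\Delta=1-\alpha-P.\tag{10}$$

**Example.** Take $n=4$, so that $N_x=6$, and identify $Y$ with $\mathbb C$. In (5), (8), choose a smooth $f$ with $|f|\le1$ that equals $(1+\mathrm i)y/(2|y|)$ for $1/4\le|y|\le3/4$. Enlarge $M$ if necessary and fix $\delta$ small. Then (1) is convex. *For every $\rho>0$ and all sufficiently small $\sigma$, there is a nonempty open set of initial points from which $y$ winds around the origin forever under (10).*

To prove this, consider the nonempty bounded open set

$$\Omega=\big\{\tfrac14<|y|<\tfrac34,\quad|t_i/\ell-1|<\delta^2\ \ (i=1,2,3),\quad a\sigma<\Delta<a'\sigma\big\},$$

with constants $0<a<a'$ chosen below. On its closure $t_0\to\Phi^{-1}(1-\alpha)$ as $\sigma\to0$. Thus $V_0\asymp1/\sigma$, and $V_i\asymp h(t_i)/\sigma=o(V_0)$ for $i\ge1$. We check that the field points inward on each part of the boundary.

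- By (9), $\dot y=\delta^2\sigma^2\ell^2\big(f(y)-y+O(\delta)\big)$. The radial component of $f(y)-y$ is $\frac12-|y|$, and its angular component is $\frac12$. Hence $y$ cannot leave the annulus.
- At $t_i=\ell(1\pm\delta^2)$, the force $\rho\Delta V_i$ has order $\sigma^{(1\pm\delta^2)^2}$, while $p_i\ge0.9\sigma\ell$. Hence $\mp\dot z_i\ge\sigma\ell/2$. This dominates $\sigma t_i\dot\kappa_i=O(\sigma^3\ell^3)$, so $\mp\dot t_i>0$.
- We have $\dot P=V_0\big(-1+\rho\Delta V_0+o(1)\big)$. This is negative at $\Delta=a\sigma$ if $a$ is small, and positive at $\Delta=a'\sigma$ if $a'$ is large.

The set $\Omega$ is therefore forward invariant, and on it the angular velocity of $y$ has a positive lower bound.

## 6. Conclusion

Under (H1)–(H3) and for small $\sigma$, the simplified optimality conditions can be solved by a contraction when $\sigma^2\ln(1/\sigma)/\mu$ is small. They can require exponentially many calls when this ratio is large. What counts as a small variance thus depends on the curvature of the cost.

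The lower bounds do not contradict the pointwise estimates of Garnier et al. (2009). They concern the search for a simplified stationary point, and they do not cover a routine that stops as soon as its residual is of order $\sigma$. We have not determined whether the constant in Theorem 1 can be taken polynomial in $n$ for correlated constraints.

## Appendix A. Complements on the level surface

We prove Lemma 1. Note that $b_i\ge\sqrt{\Gamma_{ii}}\ge L^{-1/2}$.

*Concavity.* By Ehrhard (1983), $\Phi^{-1}\circ\Phi_\Gamma$ is concave. Hence $\Phi_\Gamma$ is concave where it exceeds $1/2$, and

$$H\succeq\frac{q}{\Phi'(q)}BB^t,\qquad q=\Phi^{-1}(1-\alpha).\tag{11}$$

In particular $\alpha/2\le\Phi_\Gamma(b+R\mathbf 1)-\Phi_\Gamma(b)\le R\sqrt n\,|B|$, which gives $|B|\ge1/(Kn)$.

Put $\eta=1/(2L)$ and $S=\Gamma-\eta I$. Then

$$\Phi_\Gamma(b)=\int p_S(b-z)\prod_j\Phi(z_j/\sqrt\eta)\,dz.$$

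Let $\mathbb E$ refer to the normalized integrand, and let $X(z)$ be the positive diagonal Hessian of $-\sum_j\ln\Phi(z_j/\sqrt\eta)$. The covariance of a density $e^{-U}$ with $\nabla^2U\succ0$ is at most the expectation of $(\nabla^2U)^{-1}$ (Brascamp and Lieb, 1976, Theorem 4.1). Therefore

$$-\nabla^2\ln\Phi_\Gamma=S^{-1}-S^{-1}\operatorname{Cov}(z)S^{-1}\succeq\mathbb E\big[(S+X^{-1})^{-1}\big].$$

By (11) the left side is at most $KH$. Thus $H\succ0$ and, by the Cauchy–Schwarz inequality,

$$K\,v^tHv\ge v_i^2\,\mathbb E\big[(S_{ii}+X_{ii}^{-1})^{-1}\big]\quad\text{for all }v\text{ and }i.$$

Let $\mathcal I=\{i:b_i^2\le2nL\}$. The normalized integrand is at most $2p_S(b-z)$. So for $i\in\mathcal I$ we have $|z_i|\le K$ with probability at least $1/2$, and

$$v^tHv\ge v_i^2/K,\qquad i\in\mathcal I.\tag{12}$$

*Face integrals.* We have $B_i=\int_{F_i}p_\Gamma$, where $F_i=\{z\le b:\ z_i=b_i\}$. Translating this face gives $H_{ij}=\int_{F_i}(\Gamma^{-1}z)_j\,p_\Gamma$, whence

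$$B_i+|H_{ij}|\le Ke^{-b_i^2/K}.\tag{13}$$

We first estimate the solution $(u^0,\theta)$ of the exact system

$$Hu^0=r+\theta B,\qquad B\cdot u^0=-r_0.\tag{14}$$

*Estimate in the diagonal case.* Write $\Gamma_{ii}=\kappa_i^2$, $t_i=b_i/\kappa_i$ and $\omega_i=t_i+h(t_i)\ge1$. Let $\theta$ be the mean of the numbers $\dot\kappa_i/\kappa_i$ with weights proportional to $h(t_i)/\omega_i$, and set

$$u_i^0=t_i\dot\kappa_i+(\theta\kappa_i-\dot\kappa_i)/\omega_i.$$

In the direction $(u^0,\dot\Gamma)$ we have $\dot t_i=(\theta-\dot\kappa_i/\kappa_i)/\omega_i$. Thus $\Phi_\Gamma$ is stationary, and each $B_i=\Phi_\Gamma h(t_i)/\kappa_i$ has logarithmic derivative $-\theta$. This is (14). Moreover $|u_i^0|\le K(b_i|\dot\kappa_i|+1)$ and $|\dot\kappa|\le K$.

*Estimate in the general case.* Put $m_i=B_i^{-1}\int_{F_i}(z^t\Gamma^{-1}z)\,p_\Gamma$, so that $m_i\ge b_i^2/L$. Dilating the face and differentiating the density with respect to $\Gamma$ give, respectively,

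$$(Hb)_i=B_i(m_i-n+1),\qquad|r_i|\le KB_i(m_i+1).$$

Outside $\mathcal I$ we have $m_i>2n$. Hence, for all $i$,

$$B_i(m_i+1)\le2(Hb)_i+K(\mathbf 1_{\mathcal I})_i.\tag{15}$$

The off-diagonal entries of $H$ are nonpositive, because $\Phi_\Gamma$ is a distribution function. Since $H\succ0$, the inverses of $H$ and of its principal submatrices have nonnegative entries.

Let $v=H^{-1}\mathbf 1_{\mathcal I}$. The identity $v^tHv=\sum_{i\in\mathcal I}v_i$ and (12) give $v_i\le K$ on $\mathcal I$. So $Kb-v\ge0$ on $\mathcal I$ for a suitable $K$, while $H(Kb-v)\ge0$ outside $\mathcal I$. Inverting the principal submatrix indexed by the complement of $\mathcal I$, we obtain $v\le Kb$ in every coordinate.

By (15), the $i$th entries of $H^{-1}r$ and $H^{-1}B$ are now at most $Kb_i$ in absolute value. In (14),

$$\theta\,B^tH^{-1}B=-r_0-B^tH^{-1}r.$$

The right side is bounded by $K$, since $|r_0|\le K$ and $B\cdot b\le K$. Also $B^tH^{-1}B\ge|B|^2/\|H\|\ge1/K$. Thus $|\theta|\le K$ and $|u_i^0|\le Kb_i$.

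*Truncation.* In both cases, let $u^1$ be obtained from $u^0$ by setting to zero the entries with $b_i>K_1\ell$. Then $|u^1|\le K(K_1\ell+\sqrt n)$. By (13) and $n\le1/\sigma$, a large enough $K_1$ ensures that

$$|H(u^0-u^1)|+|B\cdot(u^0-u^1)|\le K\sigma^6.$$

Set $u=u^1+|B|^{-2}\big(B\cdot(u^0-u^1)\big)B$ and $e=H(u^0-u)$. Since $|B|\ge1/(Kn)$ and $\|H\|\le Kn$, all the assertions of Lemma 1 follow. ∎

## Appendix B. Complements on the hidden fixed point

We prove Lemma 3. As in Hirsch et al. (1989), the fixed points are placed at the end of a long tube. All constants here are absolute.

*The curve.* Fix a unit vector $e\in Y$. Let $v_1,v_2,\dots$ be independent uniform unit vectors in $e^\perp$. Choose two smooth functions as follows:

- $\eta$ is even, vanishes outside $(-2,2)$, has $\eta'<0$ on $(0,2)$, and $\eta(0)=1/16$;
- $a(s)=-s-3/4$ for $s\le-1$, $a'(s)<0$ for $s<3$, and $a(s)=0$ for $s\ge3$.

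Put

$$\gamma(s)=a(s)e+\sum_{j\ge1}\eta(s-j)v_j.$$

Outside the ball of radius $1/2$, this curve is a ray traversed in the direction $-e$. Call an integer $m\ge10$ *good* if $|v_i\cdot v_j|\le1/16$ for $i<j\le m+1$. In that case, for $s,s'\le m$,

$$|\gamma'(s)|\ge c_1,\qquad|\gamma(s)-\gamma(s')|\ge c_1\min\{1,|s-s'|\}.\tag{16}$$

Indeed, if the $v_j$ were orthonormal, $\gamma$ would be an injective immersion. It is affine for $s\le-1$, and periodic up to a shift of indices for $s\ge3$, where its norm is bounded below and distant points involve disjoint indices. So (16) would follow by compactness. Each expression in (16) involves at most eight of the $v_j$, whose Gram matrix is within $7/16$ of the identity. This proves (16) for good $m$.

For a small constant $r\le\eta(1/2)/4$, the points

$$y=\gamma(s)+\xi,\qquad s<m,\quad\xi\perp\gamma'(s),\quad|\xi|<r,$$

form an open tube in which $s$ is uniquely determined. In fact, two candidates differ by $O(r)$ by (16), and between them the derivative of $(y-\gamma)\cdot\gamma'$ is $-|\gamma'|^2+O(r)\le-c_1^2/2$. Implicit differentiation of the scalar equation $(y-\gamma)\cdot\gamma'=0$ bounds the first two derivatives of $s(y)$ and $\xi(y)$.

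*The field.* Let $R_s$ be the reflection that exchanges $\gamma'/|\gamma'|$ and $e$. Its derivatives are bounded because $\gamma'\cdot e\le0$, and $R_s\xi\perp e$. Choose smooth monotone functions with the following transitions, constant elsewhere:

- $\psi$ goes from $-1$ to $1$ on $[r/5,2r/5]$;
- $\chi$ goes from $1$ to $0$ on $[3r/5,4r/5]$;
- $\zeta$ goes from $0$ to $1$ on $[1,2]$.

Define $F^0=e$ outside the tube. Inside it, put

$$F^0=e+\zeta(m-s)\big[\psi(|\xi|)e-\chi(|\xi|)R_s\xi-e\big].$$

This field is smooth, and $|F^0|\ge r/5$ except in the part $s>m-2$ of the tube. Now set

$$F_m(y)=(1-\zeta(|y|))F^0(y)-\zeta(|y|)\,y.$$

On the shell $1\le|y|\le2$, write $y=te+y'$ with $y'\perp e$. With the convention that $\chi=0$ and $\psi=1$ outside the tube,

$$F_m=-\big((1-\zeta)\chi+\zeta\big)y'+\big((1-\zeta)\psi-\zeta t\big)e.$$

If $y'=0$, then $\psi=-\operatorname{sign}t$ and the second term is nonzero. If $y'\ne0$ and the first term vanishes, then $\zeta=\chi=0$ and $F_m=e$. On the shell, $|F_m|$ is thus a fixed positive continuous function of $(t,|y'|)$.

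It follows that $|F_m|\ge c_2>0$ everywhere outside the part $s>m-2$ of the tube. The map $y\mapsto y+F_m(y)$ is bounded by $4$, and its first two derivatives are bounded. Hence $f(y)=y+F_m(4y)/4$ belongs to $\mathcal F_M$ for an absolute $M$. If $m$ is not good, we put $F_m(y)=-y$.

*The queries.* Evaluating $f$ amounts to evaluating $F_m$. Consider an algorithm that makes $Q$ queries, and regard its output as query $Q+1$. Take $m=10(Q+1)$. We use the standard device of revealing the vectors progressively: in an auxiliary run, the $q$th query $y_q$ is answered with $F_{10q}$. Then $y_q$ is independent of the $v_j$ with $j\ge10q-2$.

Suppose that $m$ is good and that $y_q$ lies in the part $s\ge10q-2$ of the tube. If $j$ is an integer nearest to $s$, then $10q-2\le j\le m$, $|y_q|\le1$, and

$$y_q\cdot v_j\ge\tfrac{13}{16}\eta(1/2)-r\ge\tfrac12\eta(1/2).$$

For a fixed $y$ with $|y|\le1$ and $t>0$, the spherical cap bound gives $\mathbb P(y\cdot v_j\ge t)\le e^{-(k-1)t^2/2}$. So the probability that $m$ is not good, or that this event occurs for some $q$, is at most

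$$(m+1)^2e^{-(k-1)/512}+m^2e^{-(k-1)\eta(1/2)^2/8}.$$

Otherwise $F_{10q}(y_q)=F_m(y_q)$ for every $q$. The auxiliary run then coincides with the true run on $F_m$, and its output has $|F_m|\ge c_2$. For a small enough $c_0<c_2/4$, $Q\le e^{c_0k}$ and large $k$, the probability above is at most $e^{-c_0k}$. This bounds the success probability on average over the $v_j$, and hence for at least one choice of them. ∎

## References

Anagnostides, I., et al., 2026. On the computational complexity of performative prediction. Preprint.

Babichenko, Y., 2016. Query complexity of approximate Nash equilibria. Journal of the ACM 63, article 36.

Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366–389.

Brust, J.J., Anitescu, M., 2022. Convergence analysis of fixed point chance constrained optimal power flow problems. IEEE Transactions on Power Systems 37, 4191–4201.

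Du, X., Chen, W., 2004. Sequential optimization and reliability assessment method for efficient probabilistic design. Journal of Mechanical Design 126, 225–233.

Ehrhard, A., 1983. Symétrisation dans l'espace de Gauss. Mathematica Scandinavica 53, 281–301.

Garnier, J., Omrane, A., Rouchdy, Y., 2009. Asymptotic formulas for the derivatives of probability functions and their Monte Carlo estimations. European Journal of Operational Research 198, 848–858. doi:10.1016/j.ejor.2008.09.026.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer, Berlin.

Henrion, R., Strugarek, C., 2008. Convexity of chance constraints with independent random variables. Computational Optimization and Applications 41, 263–276.

Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A., 1989. Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity 5, 379–416.

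Nesterov, Yu., Scrimali, L., 2011. Solving strongly monotone variational and quasi-variational inequalities. Discrete and Continuous Dynamical Systems 31, 1383–1396.

Prékopa, A., 1971. Logarithmic concave measures with application to stochastic programming. Acta Scientiarum Mathematicarum 32, 301–316.

Roald, L., Andersson, G., 2018. Chance-constrained AC optimal power flow: Reformulations and efficient algorithms. IEEE Transactions on Power Systems 33, 2906–2918.

Rubinstein, A., 2016. Settling the complexity of computing approximate two-player Nash equilibria. In: Proceedings of the 57th IEEE Symposium on Foundations of Computer Science, pp. 258–265.

Wachsmuth, G., 2020. Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. Calculus of Variations and Partial Differential Equations 59, article 82.

Zanelli, A., Frey, J., Messerer, F., Diehl, M., 2021. Zero-order robust nonlinear model predictive control with ellipsoidal uncertainty sets. IFAC-PapersOnLine 54 (6), 50–57.
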